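# Splitting an $H_\infty$ Filter Between Vehicle and Cloud: A Sharp Small-Delay Law for Nondegenerate Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $H_\infty$ filter can be split between a vehicle, which keeps $k$ states, and a cloud, which has unlimited computing power but answers after a round-trip delay $\tau$. This paper determines how much attenuation is lost as $\tau\to0$. The plant is linear, with separate process and sensor noise channels. Its information Riccati solution at the optimal level is assumed to be antistabilizing, with a one-dimensional kernel. If two explicit determinants are nonzero, the least loss has exact order $\tau^{2k+2}$, whatever the numbers of sensors and estimated signals. The lower bound covers nonlinear and time-varying processors whose state depends continuously on the measurements. For linear time-invariant filters, the leading constant is the value of an extremal problem for positive definite polynomials, which is solved for $k=0$. For a quarter-car suspension with sufficiently accurate sensors, the cloud alone loses at least order $\tau$, a static on-board gain reduces this to order $\tau^2$, and one on-board state reduces it to $O(\tau^4)$.

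## 1 Introduction

A connected vehicle can obtain both data and computation from the cloud. Li, Kolmanovsky, Atkins, Lu and Filev [1] describe both services in a Vehicle-to-Cloud-to-Vehicle (V2C2V) architecture with uplink and downlink delays. Their $H_\infty$ suspension filter uses only the first. The cloud supplies the road profile, and a full-order filter runs in the vehicle.

Here we ask about the second service. *If the cloud may run part of the filter, how much does each state kept on board contribute?*

Local and remote placement have recently been compared for real-time inference [2] and for safety filters [3]. In $H_\infty$ filtering, the extreme cases are understood. Without delay, the optimal level follows from a Riccati equation [4]. With nothing on board, the problem is one of $H_\infty$ prediction [5, 6]. Without the cloud, it is reduced-order filtering, characterized by linear matrix inequalities with a rank constraint [7]. We know of no result for the combined problem.

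The obvious design copies the first $\tau$ seconds of the optimal impulse response with a low-order model and leaves the rest to the cloud. This can be done by time-limited model reduction [8] or by Padé approximation. For a scalar filter with a regular Padé approximant, it gives a loss $O(\tau^{2k+1})$. The exponent deteriorates as channels are added, because $k$ states then match fewer Markov parameters.

The main contribution of this paper is the true exponent, $2k+2$, which does not depend on the number of channels. It holds under Assumption 1 below and two determinant conditions. Nonlinear or time-varying processors with continuous state dependence cannot improve it. For linear time-invariant (LTI) filters we also identify the leading constant. The improvement has two sources: the vehicle needs to be accurate only along one worst-case trajectory, and the cloud can move most of the remaining error to frequencies of order $1/\tau$.

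Several tools are classical. They are the descriptor form of an optimal filter [9], maximizing vectors and the half-line description of the optimal level [10, 11], the Borsuk–Ulam method for lower bounds [12], and tangential interpolation by projection [13].

Section 2 formulates the problem and gives two preliminary lemmas. Section 3 proves the lower bounds, and Section 4 constructs filters that attain them. Section 5 treats the suspension model. Section 6 concludes.

## 2 Problem formulation

Consider the plant
$$\dot x=Ax+Bw_1,\qquad y=Cx+w_2,\qquad z=Lx,\qquad w=(w_1,w_2).\tag{1}$$
The augmented quarter-car model of [1] has this form when its noise channels are separate and the road profile is downloaded in advance, so that the profile is part of $y$.

A *run* is a solution of (1) on $\mathbb R$ such that $x$ and $w$ are square integrable on each $(-\infty,t]$, and $y$ vanishes before some time. The *level* of a causal filter $y\mapsto\hat z$ is the least $\gamma$ such that, for all runs and all $t$,
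$$\|z-\hat z\|_{L_2(-\infty,t)}\le\gamma\|w\|_{L_2(-\infty,t)}.$$
If $(A,B)$ is controllable, every run is a limit of runs that start from rest and have the same $y$. The level is then the usual $H_\infty$ gain.

A *$(k,\tau)$-filter* has the form
$$\dot\xi=f(t,\xi,y,m),\qquad \hat z=g(t,\xi,y,m),\qquad \xi(t)\in\mathbb R^k.\tag{2}$$
The cloud message $m(t)$ is an arbitrary function of $t$ and of the restriction of $y$ to $(-\infty,t-\tau]$. The filter is at rest as long as $y$ has vanished. For a fixed message, we require unique solutions that depend continuously on $y$ in the supremum norm. The case $k=0$ allows a static gain on board. A time-varying round trip bounded by $\tau$ reduces to (2) by time-stamping and buffering.

**Assumption 1.** The pair $(A,B)$ is controllable and $(C,A)$ is detectable. For some $\gamma_*>0$, the equation
$$A^TX+XA+XBB^TX=C^TC-\gamma_*^{-2}L^TL\tag{3}$$
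has a solution $X\ge0$ with $\dim\ker X=1$, such that all eigenvalues of $A_X=A+BB^TX$ have positive real part.

Lemma 1 shows that $\gamma_*$ is the optimal level without delay. The assumption describes the case in which the central filter gain becomes infinite at the optimum. It excludes the case in which the Hamiltonian matrix has imaginary eigenvalues there.

The *loss* of a filter of level $\gamma$ is $\varepsilon=\gamma^2/\gamma_*^2-1$. Let $\varepsilon_k(\tau)$ be the infimum of the loss over LTI $(k,\tau)$-filters. **Until Section 5 we scale $L$ so that $\gamma_*=1$.**

Let $x_0$ span $\ker X$. By (3), $|Cx_0|=|Lx_0|$. If both were zero, (3) would give $XAx_0=0$. Then $x_0$ would be a common eigenvector of $A$ and $A_X$ that is unstable and unobservable. We may therefore normalize $|Cx_0|=|Lx_0|=1$. Define
$$a(t)=Le^{-A_Xt}x_0,\qquad b(t)=Ce^{At}x_0\qquad(t\ge0),$$
both extended by zero for $t<0$. Let
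$$\rho(t)=\|a\|^{-2}\int a(s)^Ta(s+t)\,ds,$$
where $\|\cdot\|$ is the $L_2$ norm. Finally, put
$$\Lambda_{ij}=x_0^T(-A_X^T)^iXA^jx_0,\qquad \Delta_k=\det(\Lambda_{ij})_{i,j=1}^k,\qquad \lambda_k=-\frac{\Delta_{k+1}}{\Delta_k}.\tag{4}$$
Here $\Delta_0=1$, and $\lambda_k$ is defined when $\Delta_k\ne0$. Since $A_Xx_0=Ax_0$, we have $\lambda_0=x_0^TA^TXAx_0\ge0$.

A tilde denotes the one-sided Laplace transform and $\mathcal F$ the Fourier transform. The class of stable proper real rational matrices is $RH_\infty$. Fix $H_0$ such that $A_0=A-H_0C$ is Hurwitz, and set
$$R_y=I-C(sI-A_0)^{-1}H_0,\qquad R_w=[\,C(sI-A_0)^{-1}B\quad R_y\,].$$
Then $R_yy=R_ww$ on every run, and $R_y\tilde b=C(sI-A_0)^{-1}x_0$. By (3), the following two expressions agree:
$$M(s)=X(sI-A)+C^TC=(sI+A_X^T)X+L^TL.\tag{5}$$

The first lemma collects the properties of the optimal filter.

**Lemma 1.** *Under Assumption 1, the following hold.*

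1. *$M^{-1}\in RH_\infty$. The filter $\hat x=M^{-1}C^Ty$, with output $K_*y=L\hat x$, has error $E_*w$, where $E_*=LM^{-1}[XB\ \ {-C^T}]$.*
2. *On the imaginary axis, $I-E_*E_*^*\ge0$. Its kernel is spanned by $\overline{\tilde a(i\omega)}$, and its other eigenvalues are bounded away from zero.*
3. *There is a run, with disturbance $w^0$ supported in $(-\infty,0]$ and measurement $y=b$, such that $w^0=E_*^*\,a(-\cdot)$ and $E_*w^0=a(-\cdot)$.*
4. *The vectors $\tilde a(s)$ and $R_y(s)\tilde b(s)$ do not vanish for $\operatorname{Re}s\ge0$.*
5. *The input $y=b$ gives $\hat x(t)=e^{At}x_0$ for $t>0$. For every input, $X\hat x$ is continuous. If $y=0$ after $t_0$, then*
$$\int_0^ta(t-s)^T(K_*y)(t_0+s)\,ds=x_0^Te^{-A_X^Tt}\,(X\hat x)(t_0).\tag{6}$$

*Proof.* (1) By (3),
$$M+M^*=2(\operatorname{Re}s)X+XBB^TX+C^TC+L^TL.\tag{7}$$
Suppose $M\zeta=0$ and $\operatorname{Re}s\ge0$. Then (7) gives $L\zeta=0$, and (5) gives $X\zeta=0$. Hence $\zeta=0$. Block inversion along $\ker X$ shows that $M^{-1}(\infty)=x_0x_0^T$. The error formula follows from $M(x-\hat x)=XBw_1-C^Tw_2$.

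(2) Put $\Gamma=LM^{-1}L^T$. By (7), $I-E_*E_*^*=(I-\Gamma)(I-\Gamma)^*$ on the axis. The kernel of $(I-\Gamma)^*$ consists of the vectors $L\zeta$ with
$$0=(M^*-L^TL)\zeta=X(A_X-i\omega I)\zeta.$$
Thus $\zeta$ is a multiple of $\zeta_\omega=(A_X-i\omega I)^{-1}x_0$, and $L\zeta_\omega=\overline{\tilde a(i\omega)}$. This vector is nonzero by part 4. At infinity, $\Gamma$ is a rank-one orthogonal projection. The uniform bound follows by compactness.

(3) For $t<0$ take $x=e^{A_Xt}x_0$ and $w^0=(B^TXx,-Cx)$. For $t>0$ take $w^0=0$. Then $y=b$. Since $M^*\zeta_\omega=L^TL\zeta_\omega$,
$$\mathcal Fw^0=(B^TX\zeta_\omega,-C\zeta_\omega)=E_*^*L\zeta_\omega.$$
Now use part 2.

(4) Suppose $(sI+A_X)\zeta=x_0$ and $L\zeta=0$. Then (3) gives
$$2(\operatorname{Re}s)\zeta^*X\zeta+|B^TX\zeta|^2+|C\zeta|^2=0.$$
Suppose instead that $(sI-A_0)\zeta=x_0$ and $C\zeta=0$. The same identity then holds with $L\zeta$ in place of $C\zeta$. In both cases $B^TX\zeta$, $C\zeta$ and $L\zeta$ vanish, so (3) gives $A^TX\zeta=\pm sX\zeta$. Controllability forces $X\zeta=0$. Thus $\zeta$ is a nonzero multiple of $x_0$, contradicting $C\zeta=0$.

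(5) The first form of (5) gives $M(sI-A)^{-1}x_0=C^T\tilde b$. The second shows that $q=X\hat x$ satisfies
$$\dot q=-A_X^Tq+C^Ty-L^TK_*y.$$
Variation of constants and $x_0^Tq=0$ give (6). ∎

In the run of part 3, every filter of finite level outputs zero on $(-\infty,0)$, where $\|z\|=\|a\|=\|w^0\|$. Hence $K_*$ is optimal. A filter running entirely in the cloud outputs zero until time $\tau$, so its loss is at least
$$\|a\|^{-2}\int_0^\tau|Le^{At}x_0|^2dt=\frac{\tau+O(\tau^2)}{\|a\|^2}.\tag{8}$$

The second lemma concerns the leading constant. Call a real polynomial $P$ *admissible* if the kernel $P(|t-s|)$ is positive semidefinite on $[0,1]$. For $N\ge2$ and $\lambda\in\mathbb R$, put
$$\kappa_N(\lambda)=\inf\{P(0):\ P\text{ admissible},\ P^{(N)}\equiv\lambda\}.\tag{9}$$
We use Krein's theorem [14]: a continuous positive definite function on $[-1,1]$ extends to a continuous positive definite function on $\mathbb R$.

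**Lemma 2.**

1. *There is an absolute constant $C_1$ such that*
$$\frac{2|\lambda|}{4^NN!}\le\kappa_N(\lambda)\le\frac{C_1N^4|\lambda|}{4^NN!}.$$
*For $\lambda\ge0$, $\kappa_2(\lambda)=\lambda/12$.*
2. *For each $\eta>0$ there is an even continuous function $\Psi$ with $\Psi\in W^{2,1}(0,\infty)$ and $\mathcal F\Psi\gtrsim(1+\omega^2)^{-1}$, whose restriction to $[0,1]$ is a polynomial $P$ with $P^{(N)}\equiv\lambda$ and $P(0)\le\kappa_N(\lambda)+\eta$.*

*Proof.* The function $\Psi_0(t)=\int_1^2(r-|t|)_+dr$ equals $3/2-t$ on $[0,1]$, and
$$\mathcal F\Psi_0=2\omega^{-2}\int_1^2(1-\cos r\omega)\,dr\gtrsim(1+\omega^2)^{-1}.$$
Hence each even $g\in C^2[-1,1]$ has an even $C^2$ extension, supported in $[-2,2]$, with
$$|\mathcal Fg|\le C_2\|g\|_{C^2[-1,1]}\,\mathcal F\Psi_0\tag{10}$$
for an absolute constant $C_2$.

(1) Let $Q$ be the multiple of the Chebyshev polynomial of $[0,1]$ with $Q^{(N)}=\lambda$. Its supremum norm, $2|\lambda|/(4^NN!)$, is minimal among polynomials with this derivative. Admissibility implies $|P|\le P(0)$, which gives the lower bound.

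For the upper bound, take $g=Q(|t|)-Q'(0)|t|$. By (10), $g+C_2\|g\|_{C^2}\Psi_0$ restricts to an admissible polynomial. Markov's inequality gives $\|g\|_{C^2}\lesssim N^4\|Q\|_\infty$.

If $P=p_0-p_1t+t^2/2$ is admissible, then $P(1)\le P(0)$ gives $p_1\ge1/2$. Also
$$0\le\iint P(|t-s|)\,dt\,ds=p_0-p_1/3+1/12,$$
so $p_0\ge1/12$. Equality is attained by
$$\frac1{12}-\frac t2+\frac{t^2}2=\sum_{j\ge1}\frac{\cos2\pi jt}{2\pi^2j^2}.$$

(2) Take a nearly optimal $P_1$ in (9), and replace it by $r^{-N}P_1(rt)$ with $r<1$ close to $1$. By Krein's theorem, $P_1(|t|)$ then agrees on a neighbourhood of $[-1,1]$ with a real continuous positive definite function $\Psi_1$.

Put $p=-P_1'(0)\ge0$. Let $J$ be an even smooth probability density with compact support and $\mathcal FJ\ge0$. For $h>0$, define
$$\Psi_2=pe^{-|t|}+J*\big(e^{-ht^2}\Psi_1-pe^{-|t|}\big).$$
Since $0\le\mathcal FJ\le1$, we have $\mathcal F\Psi_2\ge0$. Also $\Psi_2\in W^{2,1}(0,\infty)$.

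The function $P_1(|t|)-pe^{-|t|}$ is $C^2$. Therefore $g=P_1(|t|)-\Psi_2$ tends to zero in $C^2[-1,1]$ as $h$ and the support of $J$ shrink. Fix a small $\eta'>0$, arrange $C_2\|g\|_{C^2}\le\eta'/2$, and extend $g$ as in (10). Then $\Psi=\Psi_2+g+\eta'\Psi_0$ has the required properties. ∎

## 3 $H_\infty$ performance analysis

In this section we bound the loss from below. From now on $N=2k+2$. Implied constants do not depend on $\tau$, on $\omega$, or on the filter.

**Theorem 1.** *Let Assumption 1 hold and let $k\ge0$.*

*(a) If $\Delta_{k+1}\ne0$, there are $c_0,\tau_0>0$ such that for $\tau<\tau_0$ every $(k,\tau)$-filter, linear or not, has loss at least $c_0\tau^{2k+2}$.*

*(b) If $\Delta_k\ne0$, then*
$$\liminf_{\tau\to0}\frac{\varepsilon_k(\tau)}{\tau^{2k+2}}\ge\frac{\kappa_{2k+2}(\lambda_k)}{\|a\|^2}.$$

The key fact is that a filter of loss $\varepsilon$ may deviate from $K_*$ by about $\sqrt\varepsilon$ in norm, but only by about $\varepsilon$ after weighting with $a$.

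**Lemma 3.** *Let a causal filter have loss $\varepsilon\le1$. Apply $y=b*\mu+\nu$, where $\mu$ is a finite real combination of Dirac masses in $[0,\tau]$ and $\nu\in L_2(0,\tau)$. Put $d=\hat z-K_*y$ and $S=a^T*d$. Then*
$$\max_{[0,\tau]}|S|+\|d\|^2_{L_2(0,\tau)}\lesssim\varepsilon+\|\nu\|^2.\tag{11}$$
*The constant depends only on $\|a\|$ and on a bound for the total variation $\|\mu\|$.*

*If the filter is LTI and $\phi$ denotes $S$ for the input $y=b$, then the kernel*
$$\varepsilon\|a\|^2\rho(t-s)+\phi(|t-s|)\tag{12}$$
*is positive semidefinite on $[0,\tau]$.*

*Proof.* The function $d$ is locally square integrable and vanishes for negative times. So $S$ is continuous and $S(0)=0$.

Fix $t\in[0,\tau]$ and $\ell\in\mathbb R$. Put
$$\mu'=\mu|_{[0,t]}+\ell\delta_t,\qquad e=\int a(s-\cdot)\,\mu'(ds),\qquad \bar\nu=(0,\nu).$$
By Lemma 1(3), the run with $w=E_*^*e+\bar\nu$ produces the measurement $y$ before time $t$. Its error there is $e+E_*\bar\nu-d$. Moreover, $e$ is supported in $(-\infty,t]$, and
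$$\|w\|^2=\|e\|^2+2\langle e,E_*\bar\nu\rangle+\|\nu\|^2,\qquad \langle e,d\rangle=\int S\,d\mu'.$$
Expanding the gain inequality and cancelling common terms gives
$$\|E_*\bar\nu-d\|^2_{L_2(0,t)}-2\int S\,d\mu'\le\|\nu\|^2+\varepsilon\|w\|^2.\tag{13}$$
Here $\|w\|\le\|a\|\|\mu'\|+\|\nu\|$.

Choose $t$ to maximize $|S|$, and take $\ell=-(\|\mu\|+1)\operatorname{sign}S(t)$. Then $-\int S\,d\mu'\ge\max|S|$, which bounds $S$. The choice $t=\tau$, $\ell=0$ then bounds $d$.

For an LTI filter, take $\nu=0$, $\ell=0$ and $t=\tau$. Then $S=\phi*\mu$ and $\|w\|^2=\|a\|^2\iint\rho(t-s)\,\mu(dt)\mu(ds)$. So (13) implies (12). ∎

*Proof of Theorem 1.* For both parts it suffices to consider filters with $\varepsilon=O(\tau^N)$.

*Step 1: two inputs that the vehicle cannot distinguish.* Fix $0<h<1/(k+1)$ and put $t_0=(k+1)h\tau$. For a unit vector $c\in\mathbb R^{k+1}$, let
$$\mu_c=\sum_{j=1}^{k+1}c_j(h\tau)^{k+1-j}(\delta_0-\delta_{h\tau})^{*j},\qquad y_c=(b*\mu_c)\,\mathbf 1_{[0,t_0)}.$$
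For $t\ge t_0$ we have $(b*\mu_c)(t)=Ce^{A(t-t_0)}x_c$, where
$$x_c=\int e^{A(t_0-s)}x_0\,\mu_c(ds)=(h\tau)^{k+1}\Big(\sum_jc_jA^jx_0+O(\tau)\Big).$$
Thus $y_c=b*\mu_c+\nu$ on $[0,\tau]$, with $\|\mu_c\|=O(1)$ and $\|\nu\|^2=O(\tau^{N+1})$.

Before time $\tau$, the message does not depend on $c$. The map $c\mapsto\xi(t_0)$ is therefore continuous from the $k$-sphere to $\mathbb R^k$. By the Borsuk–Ulam theorem, some pair $\pm c$ gives the same state. The two estimates then agree on $(t_0,\tau)$.

*Step 2: the resulting error.* Let $\bar d$ and $\bar S$ be the half-differences of $d$ and $S$ for this pair. On $(t_0,\tau)$ we have $\bar d=-K_*y_c$. By Lemma 1(5),
$$\bar S(t_0+t)=x_0^Te^{-A_X^Tt}(q-Xx_c),\qquad q=\int_0^{t_0}e^{-A_X^T(t_0-s)}L^T\bar d(s)\,ds.$$
By (11) and the Cauchy–Schwarz inequality, $q=O(\tau^{k+3/2})$.

Let $\Lambda=(\Lambda_{ij})_{i,j=1}^{k+1}$. Taylor expansion gives, for $0\le r\le1-(k+1)h$,
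$$\tau^{-N}\bar S(t_0+\tau r)=-h^{k+1}\sum_{i=0}^{k+1}\tau^{i-k-1}p_i\frac{r^i}{i!}+O(\tau),\tag{14}$$
where $p_i=(\Lambda c)_i+O(\tau^{1/2})$ for $1\le i\le k+1$.

By (11), the left side of (14) is $O(\varepsilon\tau^{-N}+\tau)$. All norms on polynomials of degree at most $k+1$ are equivalent, so
$$|p_i|\lesssim\tau^{k+1-i}(\varepsilon\tau^{-N}+\tau).\tag{15}$$
If $\Delta_{k+1}\ne0$, then $|\Lambda c|\gtrsim1$, and (15) gives $\varepsilon\gtrsim\tau^N$. This proves (a).

*Step 3: the constant.* Take LTI filters along a sequence $\tau\to0$ with $\varepsilon\|a\|^2\tau^{-N}\to\ell<\infty$. By (11), the functions $\Phi_\tau(r)=\tau^{-N}\phi(\tau r)$ are uniformly bounded on $[0,1]$. Pass to a subsequence with a weak-$*$ limit $\Phi$.

For fixed $h$, pass to a further subsequence along which $c\to c^\infty$. By (15), $(\Lambda c^\infty)_i=0$ for $i\le k$. Since $\Delta_k\ne0$, it follows that
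$$c^\infty_{k+1}\ne0,\qquad(\Lambda c^\infty)_{k+1}=-\lambda_kc^\infty_{k+1}.$$

By linearity, $\bar S=\phi*\mu_c+S_\nu$, where $S_\nu$ corresponds to the input $\nu$. Applying (11) to $\tau^{-1/2}\nu$ gives $S_\nu=O(\tau^{N+1/2})$. Writing $\nabla_h$ for the backward difference with step $h$, we obtain
$$\tau^{-N}\bar S(\tau r)=c_{k+1}\nabla_h^{k+1}\Phi_\tau(r)+o(1)$$
uniformly on $((k+1)h,1)$.

Compare this with (14), take $k+1$ distributional derivatives, and let $\tau\to0$. The result is
$$h^{-k-1}\nabla_h^{k+1}\Phi^{(k+1)}=\lambda_k\quad\text{on }((k+1)h,1).$$
Letting $h\to0$ gives $\Phi^{(N)}=\lambda_k$ on $(0,1)$.

Thus $P=\ell+\Phi$ is a polynomial with $P^{(N)}\equiv\lambda_k$. It is the weak-$*$ limit of
$$P_\tau(r)=\tau^{-N}\varepsilon\|a\|^2\rho(\tau r)+\Phi_\tau(r).$$
By (12), the kernels $P_\tau(|t-s|)$ are positive semidefinite, and $|P_\tau|\le P_\tau(0)\to\ell$. Hence $P$ is admissible and $P(0)\le\ell$. So $\ell\ge\kappa_N(\lambda_k)$, which proves (b). ∎

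## 4 Filter design

In this section we construct the on-board and cloud parts of a filter that attains the bound.

**Theorem 2.** *Let Assumption 1 hold and let $\Delta_k\ne0$. Then*
$$\lim_{\tau\to0}\frac{\varepsilon_k(\tau)}{\tau^{2k+2}}=\frac{\kappa_{2k+2}(\lambda_k)}{\|a\|^2}.\tag{16}$$
*The limit is positive exactly when $\Delta_{k+1}\ne0$. It is approached by filters whose on-board loop and cloud part are both stable. For $k=0$, no determinant condition is needed, and*
$$\varepsilon_0(\tau)=\frac{x_0^TA^TXAx_0}{12\,\|a\|^2}\,\tau^2+o(\tau^2).\tag{17}$$

*Proof.* By Theorem 1(b) and Lemma 2(1), only the upper bound remains. Fix $\eta>0$, and take $\Psi$ and $P$ from Lemma 2(2) with $\lambda=\lambda_k$. For small $\tau$ we construct a filter with loss at most
$$\varepsilon=\tau^N\,\frac{P(0)+\eta}{\|a\|^2}.\tag{18}$$
Implied constants may now depend on $\eta$ and $\Psi$.

Write $f\equiv g$ if two causal transfer functions have the same impulse response on $[0,\tau)$. This relation respects sums and products. Let $|f|_\tau$ be the total variation of the impulse response on $[0,\tau)$, including the feedthrough. This seminorm is submultiplicative. A rational function with a bounded realization that is $O(s^{-j})$ at infinity has $|f|_\tau=O(\tau^j)$.

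Let $[f]$ be $1-e^{-s\tau}$ times the Laplace transform of the impulse response of $f$ restricted to $[0,\tau)$. Then
$$[f]\in H_\infty,\qquad[f]\equiv f,\qquad|[f](i\omega)|\le2\beta|f|_\tau,\qquad\text{where }\beta=\min(1,\tau|\omega|).\tag{19}$$

*Step 1: the on-board part.* Bias the optimal filter by setting
$$K_\tau=K_*+\psi_\tau\,a(0)b(0)^T,\qquad \psi_\tau(s)=\sum_{j=1}^{N-1}\tau^{N-j}P^{(j)}(0)\,s^{1-j}.$$
Note that $|\psi_\tau|_\tau=O(\tau^{N-1})$. Choose a realization $K_\tau=D+HZ^{-1}G$, with $Z=sI-F$, of fixed dimension and polynomial in $\tau$. Expand at infinity:
$$\tilde a^THZ^{-1}=\sum_{i\ge1}W_is^{-i-1},\qquad Z^{-1}G\tilde b=\sum_{j\ge1}V_js^{-j-1}.$$
The second series is the transform of the state driven by $b$. The first is the transform of the free response convolved with $a^T$. At $\tau=0$, Lemma 1(5) therefore gives
$$\sum_{i,j\ge1}W_iV_j\frac{t^ir^j}{i!\,j!}=x_0^Te^{-A_X^Tt}Xe^{Ar}x_0.$$
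Hence $W_iV_j=\Lambda_{ij}+O(\tau)$.

Let $W$ have rows $W_1,\dots,W_k$, and let $V$ have columns $V_1,\dots,V_k$. For small $\tau$, the matrix $WV$ has a bounded inverse. Define the on-board filter of order $k$ by
$$K_v=D+HV(WZV)^{-1}WG.\tag{20}$$
For $k=0$ this means $K_v=D$.

Put $Y=Z-ZV(WZV)^{-1}WZ$. Then $K_v-K_\tau=-HZ^{-1}YZ^{-1}G$, and
$$YV=0,\qquad WY=0,\qquad Y=s\big(I-V(WV)^{-1}W\big)+O(1).$$
It follows that $\tilde a^T(K_v-K_\tau)$ and $(K_v-K_\tau)\tilde b$ are $O(s^{-k-2})$. The Schur determinant formula also gives
$$\tilde a^T(K_v-K_\tau)\tilde b=(\lambda_k+O(\tau))\,s^{-N-1}+O(s^{-N-2}).$$

Set
$$u=(1+s)\tilde a^T,\qquad v=(1+s)R_y\tilde b,\qquad T=(K_v-K_*)R_y^{-1}.$$
Since $|a(0)|=|b(0)|=1$, these expansions imply
$$|T|_\tau=O(\tau),\qquad|uT|_\tau+|Tv|_\tau=O(\tau^{k+1}),\qquad |uTv-\psi_\tau-\lambda_ks^{1-N}|_\tau=O(\tau^N).\tag{21}$$

*Step 2: continuation of the scalar response $uTv$.* Define
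$$\theta_0(s)=\tau^N(1+s)^2\big(\tau\tilde\Psi(\tau s)-P(0)\tilde\rho(s)\big).$$
Let $Q(s)=s^2\tilde\Psi(s)-sP(0)$, which is the transform of $P'(0)\delta_0+\Psi''\mathbf 1_{t>0}$. Then
$$\theta_0=\tau^{N-1}Q(\tau s)+\tau^N\Big\{(1+2s)\tau\tilde\Psi(\tau s)+P(0)\big(s-(1+s)^2\tilde\rho\big)\Big\}.$$
Since $\rho(0)=1$, the function $s-(1+s)^2\tilde\rho$ lies in $RH_\infty$. The expression in braces therefore has an impulse response of total variation $O(1)$ on $[0,\infty)$. Moreover,
$$\tau^{N-1}Q(\tau s)\equiv\psi_\tau+\lambda_ks^{1-N},\qquad|Q(i\tau\omega)|\lesssim\beta.$$
By (21), $|uTv-\theta_0|_\tau=O(\tau^N)$. So $\theta=\theta_0+[uTv-\theta_0]$ belongs to $H_\infty$ and satisfies $\theta\equiv uTv$. On the imaginary axis,
$$|\theta-\theta_0|\lesssim\tau^N\beta,\qquad|\theta|\lesssim\tau^{N-1}(\tau+\beta).\tag{22}$$

We have $2\operatorname{Re}\tilde\rho=|\tilde a|^2/\|a\|^2$ and $2\operatorname{Re}\tilde\Psi=\mathcal F\Psi$ on the axis. By Lemma 1(4), $|\tilde a|^2$ is comparable to $(1+\omega^2)^{-1}$. Hence (18) gives
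$$\varepsilon+\frac2{|\tilde a|^2}\operatorname{Re}\frac{\theta_0}{(1+i\omega)^2}=\tau^N\Big(\frac\eta{\|a\|^2}+\frac{\tau\,\mathcal F\Psi(\tau\omega)}{|\tilde a|^2}\Big)\gtrsim\tau^N\Big(1+\frac{\beta^2}\tau\Big).\tag{23}$$
Since $2\beta\le\sqrt\tau\,(1+\beta^2/\tau)$, the lower bound in (23) also holds with $\theta$ in place of $\theta_0$, for small $\tau$.

*Step 3: the whole filter.* The vectors $u,v\in RH_\infty$ vanish nowhere in the closed right half-plane, including infinity. The Bézout identity gives $u^\dagger,v^\dagger\in RH_\infty$ with $uu^\dagger=v^\dagger v=1$. Put $\Pi_u=I-u^\dagger u$ and $\Pi_v=I-vv^\dagger$, and define
$$\Theta=u^\dagger\theta v^\dagger+u^\dagger[uT]\Pi_v+\Pi_u[Tv]v^\dagger+\Pi_u[T]\Pi_v,\qquad K=K_*+\Theta R_y.$$
Then $\Theta\equiv T$. So $K\in H_\infty$ and $K\equiv K_v$. From (19), (21) and (22),
$$u\Theta v=\theta,\qquad\|\Theta\|_\infty=O(\tau),\qquad|u\Theta|^2+|\Theta v|^2\lesssim\tau^N(\tau^2+\beta^2).\tag{24}$$

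*Step 4: its level.* The error map of $K$ is $E=E_*-\Theta R_w$. On the imaginary axis,
$$(1+\varepsilon)I-EE^*=\varepsilon I+(I-E_*E_*^*)+\Xi,\tag{25}$$
where
$$\Xi=\Theta R_wE_*^*+E_*R_w^*\Theta^*-\Theta R_wR_w^*\Theta^*.$$
Let $e=\overline{\tilde a}/|\tilde a|$. By Lemma 1(2), $I-E_*E_*^*$ annihilates $e$. By the same lemma and (24), the compression of (25) to $e^\perp$ is uniformly positive definite for small $\tau$.

Lemma 1(3) gives $R_wE_*^*e=R_y\tilde b/|\tilde a|$. Therefore
$$|\Xi e|\lesssim|u\Theta|+|\Theta v|,\qquad e^*\Xi e=\frac2{|\tilde a|^2}\operatorname{Re}\frac\theta{(1+i\omega)^2}-O(|u\Theta|^2).$$
By the Schur complement, (25) is positive semidefinite provided that
$$\varepsilon+\frac2{|\tilde a|^2}\operatorname{Re}\frac\theta{(1+i\omega)^2}$$
exceeds a fixed multiple of $|u\Theta|^2+|\Theta v|^2$. By (23) and (24), the second quantity is $O(\tau)$ times the first, uniformly in $\omega$. Thus $K$ has loss at most $\varepsilon$ for small $\tau$.

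*Step 5: stable implementation.* Let $(F_v,G_v,H_v,D)$ be a realization of (20) that stays bounded as $\tau\to0$. The vehicle runs
$$\dot\xi=F_v\xi+G_vy+m_1,\qquad\hat z=H_v\xi+Dy+m_2.$$
The cloud sends $m_1(t)=-(F_v+I)\xi(t-\tau)$. In the right half-plane $|(1-e^{-s\tau})/(1+s)|\le\tau$, so this loop is stable when $\tau\|F_v+I\|<1$.

Let $K_v'$ be the resulting transfer function from $y$ to $H_v\xi+Dy$. Then $K_v'\equiv K_v\equiv K$. Hence $m_2=(K-K_v')y$ is a stable function of measurements that are at least $\tau$ old. This realizes $K$ as a $(k,\tau)$-filter. Letting $\eta\to0$ proves (16). ∎

*Remark.* For scalar $y$ and $z$, the determinant $\Delta_k$ is, up to sign, the $k$th Hankel determinant of the Markov parameters of $K_*$.

The hypotheses can hold at all orders simultaneously. In dimension $n$, let $A$ be lower bidiagonal with unit entries, $B=I$, $X=\operatorname{diag}(0,1,\dots,1)$ and $L=\ell I$. For large $\ell$, equation (3) with $\gamma_*=1$ is solved by an invertible $C$. Assumption 1 holds, and triangularity of the two Krylov bases in (4) gives $\Delta_k\ne0$ for all $k<n$.

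## 5 Suspension example

In this section we verify the hypotheses analytically for the quarter-car model of [1]. As there, the adjustable damper force is zero. With road velocity $x_5$,
$$\begin{aligned}
\dot x_1&=x_2-x_5-\alpha w_{11},& M_{us}\dot x_2&=-k_{us}x_1+k_sx_3+c_s(x_4-x_2),\\
\dot x_3&=x_4-x_2,& M_s\dot x_4&=-k_sx_3-c_s(x_4-x_2),\qquad \dot x_5=D_rw_{12}.
\end{aligned}\tag{26}$$
Take $z=(x_1,\dots,x_4)$ and $y=\sigma^{-1}(x_2,\dots,x_5)+w_2$, where $\sigma$ is the sensor noise scale.

**Theorem 3.** *Fix positive parameters in (26). For every sufficiently small $\sigma>0$, Assumption 1 holds and $\lambda_0>0$. For each such $\sigma$, as $\tau\to0$:*

- *a filter running entirely in the cloud has loss at least of order $\tau$;*
- *the least loss with no on-board state has exact order $\tau^2$;*
- *the least loss with one on-board state is $O(\tau^4)$.*

*Proof.* The disturbances drive $x_1$ and $x_5$, and $x_1$ drives $x_2$. The pair $(x_3,x_4)$ is controllable from $x_2$, with controllability determinant $-k_s/M_s$. So $(A,B)$ is controllable. The kernel of $C$ is the $x_1$-axis, which is not invariant under $A$. So $(C,A)$ is observable.

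Define
$$\gamma_s^2=\sup\frac{|Lx|^2}{|w_1|^2+|Cx|^2},\qquad \gamma_h^2=\sup\frac{\int_{-\infty}^0|Lx|^2}{\int_{-\infty}^0(|w_1|^2+|Cx|^2)}.$$
The first supremum is over real $\omega$ and nonzero solutions of $(i\omega I-A)x=Bw_1$. The second is over nonzero square integrable trajectories, and is finite by detectability. Put $\Omega^2=k_{us}/M_{us}$.

In the first quotient, normalize the denominator to $1$. Then $|x_j|\le\sigma$ for $j\ge2$, and $|x_2w_{11}|\le\sigma/2$. The first two equations of (26) give
$$\Omega^2|x_1|^2\le|x_2|\,|\omega x_1|+O(\sigma|x_1|)\le\frac{\alpha\sigma}2+O(\sigma^2+\sigma|x_1|).$$
Hence $\gamma_s^2\le(\tfrac12+o(1))\,\alpha\sigma/\Omega^2$ as $\sigma\to0$.

For the second quotient, use the Hardy–Littlewood identity [15]
$$\int_{-\infty}^0(q''^2-q'^2+q^2)=\int_{-\infty}^0(q''-q'+q)^2+(q'(0)-q(0))^2.$$
Cut off the solution of $q''-q'+q=0$ with $q(0)=q'(0)=1$. This gives a smooth $q$, vanishing in the far past, with $\int q'^2>\frac34\int(q^2+q''^2)$.

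Put $t_*=\Omega^{-1}\sqrt{\sigma/\alpha}$, $x_2=\sigma q(t/t_*)$ and $x_5=0$. Solving (26) for the other variables gives
$$x_3,x_4=O(\sigma t_*),\qquad x_1=-\frac{\sqrt{\alpha\sigma}}\Omega\,q'(t/t_*)+O(\sigma),\qquad w_{11}=q''(t/t_*)+O(\sqrt\sigma).$$
Thus $\gamma_h^2\ge\frac34\alpha\sigma/\Omega^2$ for small $\sigma$. In particular, $\gamma_h>\max(\gamma_s,\sigma)$.

For $\gamma>\gamma_s$, the frequency-domain theorem for Riccati equations [16] gives a symmetric solution $X_\gamma$ of (3) at level $\gamma$. It is continuous in $\gamma$, the matrix $A+BB^TX_\gamma$ is antistable, and
$$\zeta^TX_\gamma\zeta=\min_{x(0)=\zeta}\int_{-\infty}^0\big(|w_1|^2+|Cx|^2-\gamma^{-2}|Lx|^2\big).$$
So $X_\gamma\ge0$ exactly when $\gamma\ge\gamma_h$. By continuity, $X=X_{\gamma_h}$ is singular.

The diagonal matrix $\Sigma=C^TC-\gamma_h^{-2}L^TL$ has one negative and four positive entries. By (3), its quadratic form vanishes on $\ker X$. Hence $\dim\ker X=1$, and Assumption 1 holds with $\gamma_*=\gamma_h$.

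Finally, (3) gives $XAx_0=\Sigma x_0\ne0$. Therefore $\lambda_0=-\Delta_1>0$. The three conclusions follow from (8), Theorem 1(a) with $k=0$, and Theorem 2 with $k=0,1$. ∎

The constants can be computed by hand for the simplified wheel model
$$\dot x_1=-\alpha w_1,\qquad\dot x_2=-\Omega^2x_1,\qquad y=x_2/\sigma+w_2,\qquad z=x_1.$$
In the time unit $t_*$, and after scaling $z$, it becomes $q''=w_1$, $y=q+w_2$, $z=q'$. Then
$$X=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad K_*=\frac s{s+1},\qquad\tilde a=\frac{s+1}{s^2+s+1},\qquad\|a\|=\lambda_0=1.$$
The cloud alone loses at least $\tau/t_*$. With the best static on-board gain, the loss is $(\tau/t_*)^2/12$ to leading order.

Take $M_{us}=60$, $k_{us}=19000$ and $\alpha=0.1$ from [1], and choose $\sigma=0.1$. Then $t_*\approx56$ ms. For a 10 ms round trip, these two expressions are about 18% and 0.26% of the squared optimal level.

## 6 Conclusions

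We studied $H_\infty$ filters divided between a vehicle with $k$ states and a cloud with round-trip delay $\tau$. Under Assumption 1 and $\Delta_k\Delta_{k+1}\ne0$, the least loss has exact order $\tau^{2k+2}$ as $\tau\to0$. The exponent does not depend on the number of channels, and it is the same for LTI filters as for the general filters (2). The leading LTI constant is given by (16), and in closed form for $k=0$ by (17).

The results are asymptotic, and they do not cover plants outside Assumption 1. We have not evaluated $\kappa_N$ exactly for $N\ge4$, nor decided whether time-varying processors can improve the constant.
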